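\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\trr}{\tau_{\mathrm{RR}}}
\newcommand{\tree}{\mathfrak{t}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\TV}{TV}

\title{Counting Events per Confounder: Minimax Rates for Risk Ratios\\ in Logistic Models with Rare Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

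\begin{document}
\maketitle

\begin{abstract}
The Risk Ratio (RR) is most useful when the outcome is rare, and this is also when an outcome model is hardest to fit. Practice relies on simulation-based rules, such as ten events per confounder. We study how many events are needed by the best possible estimator. Consider $n$ subjects, $d\le n$ confounders and a prevalence of order $p$, hence about $m=np$ events. We assume a logistic outcome model with a coefficient vector of bounded norm, well-conditioned sub-Gaussian covariates of unknown law, and an arbitrary propensity score satisfying overlap. The error $m^{-1/2}$ of a randomized trial is attainable when $pd\le 1$, however few events there are per confounder, by weights that use the outcome model without fitting it. It is also attainable, in polynomial time, when $m\gtrsim d\log^3 n$. In between, when $pd\ge1$ and $m\le d^{1-\kappa}$ for a fixed $\kappa>0$, the minimax error is of exact order $\sqrt{d/n}$ and does not improve with the number of events. This plateau ends at one event per confounder, up to powers of $\log n$. It disappears if the propensity score is logistic and $n\gtrsim d\log^3 n$. Finally, when $m\le dn^{-\kappa}$, estimators of low order in the covariates of the non-cases are not even uniformly consistent, which suggests a computational obstacle.
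\end{abstract}

\section{Introduction}

\paragraph{Risk Ratios and rare outcomes.}
An adverse reaction that strikes three patients in ten thousand, instead of one, is barely visible on an absolute scale. Drug safety studies therefore report relative measures, and the Risk Ratio (RR) is the simplest of them. In a randomized trial, its precision is set by the number $m$ of events. The interval of \citet{katz} has relative length of order $m^{-1/2}$, whatever the number $n$ of participants.

For observational data, \citet{bjs} analyze weighting, G-formula and doubly robust estimators of the RR, and recommend a ratio of two augmented inverse propensity weighting estimators (RR-AIPW). One attraction of this estimator is that a correct outcome model protects it against a wrong treatment model. Their limit theorems fix the distribution, so that events end up being plentiful. They do not say whether this protection is available when events are scarce.

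\paragraph{Events per confounder.}
Health care databases provide many subjects and hundreds of potential confounders, but often few events \citep{schneeweiss}. The usual advice is to fit a logistic regression only with about ten events per variable \citep{peduzzi}, and otherwise to model the treatment \citep{braitman,cepeda}. The number ten has been disputed \citep{vittinghoff,vansmeden}. This debate rests on simulations of particular estimators. It leaves open how many events are needed by \emph{any} method that relies on the outcome model.

\paragraph{Contributions.}
We answer this question, up to logarithmic factors in the number of events, for a logistic outcome model with bounded coefficient norm, well-conditioned sub-Gaussian covariates, and a propensity score restricted only by overlap. No sparsity is assumed. Section~\ref{sec:main} states the minimax rates, which are summarized in Table~\ref{tab}.

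\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Number of events & Minimax error & Attained by\\
\midrule
$m\le n/d$ & $m^{-1/2}$ & RR-HB (Section~\ref{sec:hb})\\
$n/d\le m\le d^{1-\kappa}$ & $\sqrt{d/n}$ & RR-HB (Section~\ref{sec:hb})\\
$m\ge Cd\log^3n$ & $m^{-1/2}$ & RR-SG (Section~\ref{sec:sg})\\
\bottomrule
\end{tabular}
\caption{Order of the minimax error with $n$ subjects and $d\le n$ confounders, under Assumptions~\ref{a:id}--\ref{a:out}. The exponent $\kappa>0$ is fixed.}
\label{tab}
\end{table}

Section~\ref{sec:est} constructs the estimators. The first, RR-HB, balances all half-spaces and never estimates the outcome coefficients. It comes with a Katz-type confidence interval, valid when $m\to\infty$ and $pd\to0$. The second, RR-SG, removes the bias of the G-formula to an order that grows like $\log n$, and runs in polynomial time. The same device attains $m^{-1/2}$ under a logistic \emph{treatment} model as soon as $n\ge Cd\log^3n$.

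Section~\ref{sec:low} gives the lower bounds. The middle line of Table~\ref{tab} cannot be improved, even in the textbook regression where treatment enters as a main effect. In that range, if $pd\to\infty$, no estimator combines the precision of a trial with the protection of the outcome model. We also prove that low-order estimators fail when events are polynomially fewer than confounders. The exact rate remains open in a window around $m=d$, described after Theorem~\ref{thm:main}.

\paragraph{Related work - Rare events and many confounders.}
In fixed dimension, \citet{wang} shows that the accuracy of logistic regression is governed by the number of events. For common outcomes, the corrections of \citet{su} and \citet{lin} give root-$n$ inference with $d$ up to about $n^{2/3}$. The regime $d\asymp n$ is treated by \citet{celentano} and \citet{chen}, using Gaussian-type covariates and a model for the treatment as well as for the outcome. Specialized to $m\asymp n$, our second estimator has root-$n$ error for $d$ up to order $n/\log^3n$, with an unknown covariate law and no treatment model. Sharp rates with black-box nuisance estimators are studied by \citet{jin} and \citet{gu}. Our question differs in that the model is logistic and the numbers of subjects and of events are separate parameters.

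\paragraph{Related work - Techniques.}
Weights that minimize the worst imbalance over a function class are due to \citet{kallus} and \citet{hirshberg}, among others, and RR-HB is an instance of this idea. RR-SG estimates the terms of a Taylor expansion on independent folds, as in \citet{koltchinskii} and in the spirit of \citet{robins}. We combine this with the classical expansion of an implicit function over rooted trees. The lower bound hides a moment-matching perturbation in a random direction, as in \citet{dks}. The additional difficulty is that the events carry information on this direction under both hypotheses. We control that information by a second-moment bound on the posterior overlap, a device related to those of \citet{banks}. The notion of low order is adapted from \citet{hopkins}, \citet{kunisky} and \citet{brennan}.

\section{Minimax Rates for the Risk Ratio with Rare Outcomes}
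\label{sec:main}

\paragraph{Problem setting.}
Each subject has covariates $X\in\R^d$, a treatment $T\in\{0,1\}$ and potential outcomes $Y^{(0)},Y^{(1)}\in\{0,1\}$. We write
\[
Z=(1,X),\qquad e(x)=\Pp[T=1\mid X=x],\qquad \mu_t(x)=\E[Y^{(t)}\mid X=x],\qquad \psi_t=\E[Y^{(t)}].
\]
The target is $\trr=\psi_1/\psi_0$. Subjects whose observed outcome is $1$ are called cases.

Throughout, $1\le d\le n$, $1/n\le p\le1/2$ and $m=np$. We fix a constant $L\ge3$. The letters $c,C$ denote positive constants that depend only on $L$ and may change from line to line. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_r$ for $L^r$ norms of random variables, and $\sigma(u)=1/(1+\ee^{-u})$.

\begin{assumption}[\textbf{Observational study}]\label{a:id}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{Unconfoundedness:} $(Y^{(0)},Y^{(1)})$ is independent of $T$ given $X$.
\item \textbf{Sampling:} we observe $n$ i.i.d.\ copies of $(X,T,Y)$, where $Y=Y^{(T)}$.
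\item \textbf{Overlap:} $1/L\le e(X)\le1-1/L$ almost surely.
\end{enumerate}
\end{assumption}

\begin{assumption}[\textbf{Covariates}]\label{a:cov}
For all $u\in\R^{d+1}$,
\[
\E\exp(u^\top Z)\le2\exp(L^2\|u\|^2)\quad\text{and}\quad \E(u^\top Z)^2\ge\|u\|^2/L^2.
\]
\end{assumption}

\begin{assumption}[\textbf{Logistic outcome with prevalence of order $p$}]\label{a:out}
For $t\in\{0,1\}$,
\[
\mu_t(X)=\sigma(\log p+\gamma_t^\top Z),\qquad \|\gamma_t\|\le L.
\]
\end{assumption}

Let $\mathcal P$ be the set of laws satisfying these three assumptions. On $\mathcal P$ we have $cp\le\psi_t\le Cp$ (Lemma~\ref{lem:basic}). Thus the expected number of events in each arm is of order $m$, and absolute and relative errors on $\trr$ are equivalent. The minimax error is
\[
\mathcal R=\inf_{\hat\tau}\ \sup_{P\in\mathcal P}\ \|\hat\tau-\trr\|_2 .
\]

\begin{theorem}[\textbf{Minimax rates}]\label{thm:main}
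Fix $\kappa\in(0,1)$. There exist $c_\kappa>0$ and $n_\kappa$, depending only on $\kappa$ and $L$, such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $pd\le1$, or if $m\ge Cd\log^3n$, then
\[
c\,m^{-1/2}\le\mathcal R\le C\,m^{-1/2}.
\]
\item If $pd\ge1$ and $m\le d^{1-\kappa}$, then
\[
c_\kappa\sqrt{d/n}\le\mathcal R\le C\sqrt{d/n}.
\]
\item If $pd\ge1$, $m\le d/(\log n)^{1+9/\kappa}$ and $n\ge n_\kappa$, then
\[
n^{-\kappa}\sqrt{d/n}\le\mathcal R\le C\sqrt{d/n}.
\]
\end{enumerate}
\end{theorem}

Take for instance $d=n^{3/4}$ and let the number of events grow. The error first decreases like $m^{-1/2}$, until $m=n^{1/4}$. It then stays at $n^{-1/8}$ while $m$ increases to almost $n^{3/4}$. Near $m=d$ it drops to about $n^{-3/8}$, and it follows $m^{-1/2}$ afterwards. By (iii), all of this drop but a factor $n^{\kappa}$ occurs while $m$ is multiplied by a power of $\log n$.

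One event per confounder is therefore a true threshold, up to logarithms, when $d=n^a$ with $1/2<a<1$. When $d\le n^a$ with $a<1/2$ and $n$ is large, one of the two conditions in (i) always holds, and there is no statistical threshold at all. We do not determine $\mathcal R$ up to constants when $pd>1$ and $d^{1-o(1)}\le m<Cd\log^3n$.

\section{Risk Ratio Estimators for Rare Outcomes}
\label{sec:est}

All our estimators have the form $\hat\psi_1/\hat\psi_0$. Before dividing, we project each $\hat\psi_t$ onto $[p/C_0,C_0p]$, where $C_0$ depends only on $L$ and is such that $2p/C_0\le\psi_t\le C_0p/2$. This step only serves to bound the second moment of the ratio.

\subsection{Risk Ratio Half-Space Balancing (RR-HB)}
\label{sec:hb}

With fewer events than confounders, $\gamma_t$ cannot be learned. We nevertheless know that the sets $\{\mu_t>s\}$ are half-spaces. Weights that balance every half-space therefore balance $\mu_t$, and they can be computed from all $n$ subjects. Let $\mathcal H$ be the class of sets $\{x:u^\top(1,x)>0\}$ with $u\in\R^{d+1}$, and let $P_n$ be the empirical law of the covariates.

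\begin{definition}[\textbf{RR-HB}]
For $t\in\{0,1\}$, consider the vectors $w\in[0,L]^n$ such that $w_i=0$ whenever $T_i\ne t$. Among them, let $w^{(t)}$ be the minimizer with smallest Euclidean norm of
\[
\mathcal D(w)=\max_{H\in\mathcal H:\,P_n(H)>0}\ \frac{\big|\frac1n\sum_{i=1}^n(w_i-1)\ind_{X_i\in H}\big|}{P_n(H)^{1/3}} .
\]
The estimator $\hat\tau_{\mathrm{RR,HB}}$ is the ratio built from $\hat\psi_t=\frac1n\sum_{i}w^{(t)}_iY_i$.
\end{definition}

The denominator asks for tighter balance on small half-spaces, where the risk may be much larger than $p$.

\begin{proposition}[\textbf{Error of $\hat\tau_{\mathrm{RR,HB}}$}]\label{prop:hb}
Grant Assumptions~\ref{a:id}--\ref{a:out}. Then
\[
\|\hat\tau_{\mathrm{RR,HB}}-\trr\|_2\le C\big(m^{-1/2}+\sqrt{d/n}\big).
\]
\end{proposition}

The dimension is divided by the number of subjects, not by the number of events. In particular, RR-HB is consistent whenever $m\to\infty$ and $d/n\to0$. When the second term is negligible, an interval of the familiar form is valid.

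\begin{proposition}[\textbf{Asymptotic normality of $\hat\tau_{\mathrm{RR,HB}}$}]\label{prop:ci}
Along any sequence of laws satisfying Assumptions~\ref{a:id}--\ref{a:out} with $m\to\infty$ and $pd\to0$,
\[
\frac{\log\hat\tau_{\mathrm{RR,HB}}-\log\trr}{\hat v^{1/2}}\stackrel{d}{\to}\mathcal N(0,1),
\qquad\text{where}\quad
\hat v=\sum_{t=0}^1\frac{\sum_i(w_i^{(t)})^2Y_i}{\big(\sum_iw_i^{(t)}Y_i\big)^2}.
\]
\end{proposition}

Hence $[\hat\tau_{\mathrm{RR,HB}}\exp(\pm z_{1-\alpha/2}\hat v^{1/2})]$ has asymptotic coverage $1-\alpha$, even if $m/d\to0$. Minimizing $\mathcal D$ is a linear program with one pair of constraints for each subset of the sample cut out by a half-space. We know no polynomial-time algorithm for it, and return to this point in Section~\ref{sec:order}.

\subsection{Risk Ratio Series G-formula (RR-SG)}
\label{sec:sg}

When $m$ exceeds $d$ by a few logarithmic factors, $\gamma_t$ can be estimated roughly. The bias of the plug-in G-formula is then typically of order $d/m$, far above $m^{-1/2}$. Each further order of correction gains only a logarithmic factor, so the order must grow with $n$.

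We describe the correction for a general logistic regression. Suppose that we observe $n$ copies of $(Z,S,R,W)$, where $S$ and $R$ are binary and, for a known $q\in(0,1]$,
\begin{equation}\label{eq:general}
\Pp[R=1\mid Z,S=1]=q\,h(\gamma^\top Z),\qquad h(u)=\frac{\sigma(\log q+u)}{q}=\frac{\ee^u}{1+q\ee^u}.
\end{equation}
The target is $\chi=\E[Wf(\gamma^\top Z)]$, for a known smooth function $f$. The construction uses two constants $s,\eta\in(0,1]$, which depend only on $L$ and are specified in \eqref{eq:contract}, and the order $K=\lceil\log n/\log(1+\eta)\rceil$.

\begin{definition}[\textbf{Series estimator}]\label{def:series}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Among the first $\lfloor n/2\rfloor$ observations, use those with $S=1$ to compute a maximum likelihood estimator $\hat\gamma$ over $\{\|\gamma\|\le L\}$. Set $h_j=h^{(j)}(\hat\gamma^\top Z)/j!$ and $f_j=f^{(j)}(\hat\gamma^\top Z)/j!$.
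\item For a fold $I$ of the remaining observations, with sample mean $P_I$, define
\begin{align*}
A_0^I&=s\,P_I\big[SZ(R/q-h_0)\big],\\
A_j^I[u_1,\dots,u_j]&=u_1\ind_{j=1}-s\,P_I\Big[SZh_j\prod_{l\le j}u_l^\top Z\Big]&&(j\ge1),\\
B_j^I[u_1,\dots,u_j]&=P_I\Big[Wf_j\prod_{l\le j}u_l^\top Z\Big]&&(j\ge0).
\end{align*}
\item For each $k\le K$, form $k$ disjoint folds of size $\lfloor n/(2k)\rfloor$ from the remaining observations. Given an ordered rooted tree $\tree$ with $k$ vertices, attach the $l$-th fold to the $l$-th vertex in depth-first order. Evaluate the tree from the leaves upwards. A non-root vertex with fold $I$ and $j$ children applies $A_j^I$ to the values of its children, and the root applies $B_j^I$. Call the result $\hat F(\tree)$.
\end{enumerate}
The series estimator $\hat\chi$ is the sum of $\hat F(\tree)$ over all trees with at most $K$ vertices.
\end{definition}

At the population level, $\gamma-\hat\gamma$ is nearly a fixed point of $u\mapsto\sum_jA_j[u,\dots,u]$, which is a gradient step for the likelihood. The trees list the terms obtained by iterating this map. As no fold appears twice in a tree, each term is estimated without bias.

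Each subtree occupies an interval of folds. By multilinearity, the sum over all subtrees on an interval can be computed from the corresponding sums on shorter intervals. Dynamic programming thus evaluates $\hat\chi$ in time polynomial in $n$, $d$ and $K$. Step (i) is a convex program.

\begin{definition}[\textbf{RR-SG}]
The estimator $\hat\tau_{\mathrm{RR,SG}}$ is the ratio built from $\hat\psi_t=p\hat\chi_t$, where $\hat\chi_t$ is the series estimator with $S=\ind_{T=t}$, $R=Y$, $q=p$, $W=1$ and $f=h$.
\end{definition}

\begin{proposition}[\textbf{Error of $\hat\tau_{\mathrm{RR,SG}}$}]\label{prop:sg}
Grant Assumptions~\ref{a:id}--\ref{a:out}. If $m\ge Cd\log^3n$, then
\[
\|\hat\tau_{\mathrm{RR,SG}}-\trr\|_2\le Cm^{-1/2}.
\]
\end{proposition}

\subsection{Risk Ratio Series Inverse Propensity Weighting (RR-SIPW)}

For comparison, suppose that the treatment model is trusted instead of the outcome model.

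\begin{definition}[\textbf{RR-SIPW}]
The estimator $\hat\tau_{\mathrm{RR,SIPW}}$ is the ratio built from $\hat\psi_t=p\hat\chi_t$, where $\hat\chi_t$ is the series estimator with $S=1$, $R=T$, $q=1$, $W=Y\ind_{T=t}/p$ and $f(u)=1+\ee^{(1-2t)u}$.
\end{definition}

\begin{proposition}[\textbf{Error of $\hat\tau_{\mathrm{RR,SIPW}}$}]\label{prop:ipw}
Grant Assumption~\ref{a:id}(i)--(ii) and Assumption~\ref{a:cov}. Suppose that $e(X)=\sigma(\gamma^\top Z)$ with $\|\gamma\|\le L$, and that $\psi_t\ge p/L$ and $\|\mu_t(X)\|_2\le Lp$ for both arms. If $n\ge Cd\log^3n$, then
\[
\|\hat\tau_{\mathrm{RR,SIPW}}-\trr\|_2\le Cm^{-1/2}.
\]
\end{proposition}

No condition links $m$ and $d$ here. The two models in a doubly robust analysis thus have unequal value when the outcome is rare.

\section{Lower Bounds}
\label{sec:low}

\subsection{Arbitrary estimators}

\begin{proposition}[\textbf{Minimax lower bound}]\label{prop:low}
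We always have $\mathcal R\ge cm^{-1/2}$. Moreover, for every integer $k\ge2$ such that $d\ge96\,k\,m\,n^{4/k}$,
\[
\mathcal R\ge c\,(5k)^{-2k}\sqrt{d/n}.
\]
Both bounds hold over the submodel in which $\gamma_0$ and $\gamma_1$ differ only in their intercepts.
\end{proposition}

We compare a randomized trial without treatment effect to a slightly confounded study. In both, the risk increases along an unknown direction $\theta$. In the second, the covariate law of the treated is perturbed along $\theta$, by an amount of order $\sqrt{d/n}$ and without changing its moments of degree less than $k$. A true treatment effect offsets the resulting excess of events.

The non-cases are too few to find $\theta$ by searching all directions. The cases give only a weak indication of $\theta$, and moment matching raises the strength of this indication to the power $k$. The constant $(5k)^{-2k}$ is very small, so the result concerns rates and gives no numerical guideline.

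\subsection{Low-order estimators}
\label{sec:order}

Let $\mathcal C$ denote all treatments, all outcomes, and the covariates of the cases.

\begin{definition}[\textbf{Order of an estimator}]
An estimator has order at most $D$ if it is a sum of terms, each of which is a function of $\mathcal C$ and of the covariates of at most $D$ non-cases, whose indices are determined by $\mathcal C$.
\end{definition}

Such an estimator may process the cases in any way. The class contains all U-statistics of order $D$ with a fixed kernel, and all polynomials of degree $D$ in the data.

\begin{proposition}[\textbf{Inconsistency of low-order estimators}]\label{prop:order}
Fix $\kappa\in(0,1)$. There exist $c_\kappa>0$ and $n_\kappa$ such that, if $n\ge n_\kappa$ and $\max(m,D)\le dn^{-\kappa}$, every estimator $\hat\tau$ of order at most $D$ satisfies
\[
\sup_{P\in\mathcal P}\|\hat\tau-\trr\|_2\ge c_\kappa .
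\]
\end{proposition}

For example, with $d=n^{1/2}$ and $m=n^{1/4}$, RR-HB has error $O(n^{-1/8})$, whereas no estimator of order $n^{1/4}$ is uniformly consistent. Failure at such orders is commonly taken as evidence that polynomial-time algorithms fail too \citep{hopkins,kunisky}. That interpretation is conjectural, and we prove only the statement above.

\section{Conclusion}

Under Assumptions~\ref{a:id}--\ref{a:out}, the complexity of a logistic outcome model can be paid for with subjects or with events. The precision of a randomized trial is reached with $d$ subjects per event, or with $C\log^3n$ events per confounder. When both are lacking by a polynomial factor, the best possible error is of order $\sqrt{d/n}$. This bound applies in particular to doubly robust estimators, since they must be valid under the outcome model alone. Together with Proposition~\ref{prop:ipw}, it gives a precise basis for the advice to model the treatment when the outcome is rare.

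Two questions remain open. The first is the exact power of $\log n$ at which the plateau ends. The second is whether a polynomial-time estimator can be uniformly consistent with polynomially fewer events than confounders.

\section*{Impact Statement}
This work is theoretical and reports no experiments. Its bounds involve unspecified constants and should not be used as sample size formulas. They assume that all confounders are measured and that the stated model is correct.

\appendix
\section{Appendix}

\subsection{Preliminary results}

\begin{lemma}[\textbf{Link function and moments}]\label{lem:basic}
Let $h$ be as in \eqref{eq:general}. For all $u\in\R$ and $j\ge0$,
\begin{equation}\label{eq:h}
\tfrac12\ee^{-|u|}\le h(u)\le\ee^u,\qquad h'(u)\ge\tfrac14\ee^{-|u|},\qquad |h^{(j)}(u)|\le3\,j!\,\ee^{|u|}.
\end{equation}
Grant Assumption~\ref{a:cov}, and let $\Omega=3\exp(|\gamma^\top Z|+|\gamma'^\top Z|)$ with $\|\gamma\|,\|\gamma'\|\le L$. There is a constant $C_1$ such that, for all unit vectors $v,u_1,\dots,u_j$,
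\begin{align}
L\,\Big\|\Omega\,(1+|v^\top Z|)\prod_{l\le j}u_l^\top Z\Big\|_4&\le a_j,\label{eq:mom}\\
\E\big[\Omega^{-4}(v^\top Z)^2\big]&\ge c,\label{eq:curv}
\end{align}
where $a_0=C_1$ and $a_j=(C_1\sqrt j)^j$ for $j\ge1$. If Assumption~\ref{a:out} also holds, then $cp\le\psi_t\le\|\mu_t(X)\|_4\le Cp$.
\end{lemma}

\begin{proof}
Since $q\le1$, we have $h\ge\sigma$ and $h'(u)=\ee^u/(1+q\ee^u)^2\ge\sigma'(u)$. This gives the first two parts of \eqref{eq:h}. If $w$ is complex and $|w-u|\le1$, then $\ee^w$ has positive real part, so $|h(w)|\le\ee^{u+1}$. Cauchy's inequality gives the third part.

By Assumption~\ref{a:cov}, each fixed moment of $\Omega$ is bounded by a constant. Chernoff's bound gives $\|v^\top Z\|_r\le C\sqrt r$ for all $r\ge1$. By H\"older's inequality, the norm in \eqref{eq:mom} is at most $\|\Omega(1+|v^\top Z|)\|_8\prod_l\|u_l^\top Z\|_{8j}$, which proves \eqref{eq:mom}. By Cauchy--Schwarz,
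\[
L^{-4}\le\big(\E(v^\top Z)^2\big)^2\le\E[\Omega^{-4}(v^\top Z)^2]\ \E[\Omega^4(v^\top Z)^2],
\]
which proves \eqref{eq:curv}. The last claim follows from \eqref{eq:h} with $q=p$ and Jensen's inequality.
\end{proof}

The projection described in Section~\ref{sec:est} does not increase $|\hat\psi_t-\psi_t|$. After it, we have
\begin{equation}\label{eq:ratio}
|\hat\psi_1/\hat\psi_0-\trr|\le C\min\Big(1,\ \frac{|\hat\psi_0-\psi_0|+|\hat\psi_1-\psi_1|}{p}\Big).
\end{equation}
It is therefore enough to study each $\hat\psi_t$ before projection.

We also use two classical facts \citep[Theorem~2.6.4 and Corollary~2.2.5]{vw}. First, for any probability measure and $0<r\le1$, a class of sets of VC dimension $v\ge1$ can be covered by $N(r)\le(C/r)^{Cv}$ balls of $L^2$ radius $r$. Second, if a process indexed by a finite set has sub-Gaussian increments for a metric of diameter $\delta$ and vanishes at some index, then its largest absolute value has $L^2$ norm at most $C\int_0^\delta\sqrt{\log(1+N(r))}\,dr$.

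\subsection{Proofs of Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Propositions~\ref{prop:hb}, \ref{prop:sg} and \ref{prop:low}, which are proved below. Since $\sqrt{d/n}=\sqrt{pd}\,m^{-1/2}$, they give all the upper bounds and the lower bound in (i).

\textbf{Lower bound in (ii).} Here $md\ge n$ and $m\le d$, so $d\ge\sqrt n$ and $d/m\ge n^{\kappa/2}$. Take $k=\lceil16/\kappa\rceil$. Then $n^{4/k}\le n^{\kappa/4}$, so Proposition~\ref{prop:low} applies when $n$ exceeds a constant depending on $\kappa$. For smaller $n$, the bound $\mathcal R\ge cm^{-1/2}$ suffices after decreasing $c_\kappa$.

\textbf{Lower bound in (iii).} Take $k=\lceil4\kappa\log n/(9\log\log n)\rceil$, so that $n^{4/k}\le(\log n)^{9/\kappa}$. For large $n$ we have $k\ge2$ and $96k\le\log n$, so Proposition~\ref{prop:low} applies. Finally,
\[
(5k)^{2k}\le(\log n)^{2k}\le n^{8\kappa/9}\log^2n=o(n^\kappa).\qedhere
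\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:est}}

\subsubsection{Risk Ratio Half-Space Balancing}

\begin{proof}[Proof of Proposition~\ref{prop:hb}]
Fix $t$, and write $w=w^{(t)}$ and $\mu=\mu_t$. Then
\begin{equation}\label{eq:dec}
\hat\psi_t-\psi_t=\frac1n\sum_iw_i\big(Y_i-\mu(X_i)\big)+\frac1n\sum_i(w_i-1)\mu(X_i)+(P_n\mu-\psi_t).
\end{equation}

\textbf{Noise terms.} The weights depend only on covariates and treatments. Given these, the summands of the first term are independent and centered. Its second moment is thus at most $L^2\psi_t/n\le Cp^2/m$. The second moment of the third term is at most $Cp^2/n$.

\textbf{Attainable balance.} The oracle weights $w_i^\star=\ind_{T_i=t}/\Pp[T=t\mid X=X_i]$ are feasible, so $\mathcal D(w)\le\mathcal D(w^\star)$. Condition on the covariates. The variables $w_i^\star-1$ are independent, centered and bounded by $L$. By Hoeffding's inequality, the process $H\mapsto n^{-1/2}\sum_i(w_i^\star-1)\ind_{X_i\in H}$ has sub-Gaussian increments for a constant multiple of the $L^2(P_n)$ metric. The class $\mathcal H$ contains the empty set and has VC dimension $d+1$. Hence, for $0<u\le1$ and in conditional $L^2$ norm,
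\[
\Big\|\max_{P_n(H)\le u}\Big|\frac1n\sum_i(w_i^\star-1)\ind_{X_i\in H}\Big|\Big\|_2\le C\sqrt{\frac{du\log(2/u)}n}.
\]
Grouping the half-spaces according to $2^{-j-1}<P_n(H)\le2^{-j}$ gives, still conditionally,
\begin{equation}\label{eq:bal}
\|\mathcal D(w)\|_2\le C\sqrt{d/n}\sum_{j\ge0}2^{j/3}2^{-j/2}\sqrt{j+1}\le C\sqrt{d/n}.
\end{equation}

\textbf{Imbalance term.} We have $\mu=\int_0^\infty\ind_{\mu>r}\,dr$, and each set $\{\mu>r\}$ belongs to $\mathcal H$. Let $b=(P_n\mu^4)^{1/4}$. By Markov's inequality, the second term of \eqref{eq:dec} is bounded in absolute value by
\[
\mathcal D(w)\int_0^\infty P_n(\mu>r)^{1/3}dr\le\mathcal D(w)\int_0^\infty\min\big(1,(b/r)^{4/3}\big)dr=4b\,\mathcal D(w).
\]
The variable $b$ depends only on the covariates, and $\E b^2\le\|\mu(X)\|_4^2\le Cp^2$. By \eqref{eq:bal}, the second term has $L^2$ norm at most $Cp\sqrt{d/n}$. We conclude with \eqref{eq:ratio}.
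\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
Let $E_t=\sum_iw_i^{(t)}(Y_i-\mu_t(X_i))$. As $pd\to0$, the last two terms of \eqref{eq:dec} are $o_P(pm^{-1/2})$. As $m\to\infty$, we have $\hat\psi_t/\psi_t\to1$ in probability, so the projection is inactive with probability tending to one. Therefore
\begin{equation}\label{eq:lin}
\log\hat\tau_{\mathrm{RR,HB}}-\log\trr=\frac{E_1}{n\psi_1}-\frac{E_0}{n\psi_0}+o_P(m^{-1/2}).
\end{equation}
Let $V_t=\sum_i(w_i^{(t)})^2\mu_t(X_i)$. Both $\sum_iw_i^{(t)}\mu_t(X_i)$ and $\sum_i\mu_t(X_i)$ equal $n\psi_t(1+o_P(1))$. By Cauchy--Schwarz and the bound on the weights, $cm\le V_t\le Cm$ with probability tending to one.

Given covariates and treatments, $E_t$ has variance $V_t-O_P(np^2)=V_t(1+o_P(1))$, because $p\to0$. The main term of \eqref{eq:lin} is then a sum of independent centered variables bounded by $C/m$, whose variance is $(1+o_P(1))\sum_tV_t/(n\psi_t)^2$, of order $1/m$. By the Berry--Esseen theorem, it is asymptotically standard normal after division by its conditional standard deviation. Finally, $\sum_i(w_i^{(t)})^2Y_i=V_t+O_P(\sqrt m)$. The ratio of $\hat v$ to the conditional variance thus tends to one, and Slutsky's lemma concludes.
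\end{proof}

\subsubsection{Series estimators}

\begin{lemma}[\textbf{Error of the series estimator}]\label{lem:series}
Grant Assumption~\ref{a:cov} and \eqref{eq:general} with $\|\gamma\|\le L$. Suppose that $\Pp[S=1\mid Z]\ge1/L$, that $0\le W\le M$ and $\|\E[W\mid Z]\|_2\le L$, and that $|f^{(j)}(u)|\le3\,j!\,\ee^{|u|}$ for all $j$ and $u$. If $nq\ge Cd\log^3n$, then, with probability at least $1-C/n$ over $\hat\gamma$,
\[
\E\big[(\hat\chi-\chi)^2\mid\hat\gamma\big]\le C\,\frac{1/q+M}{n}.
\]
\end{lemma}

\begin{proof}
Set $\lambda=\sqrt{(d+1)\log n}$, $\delta=\lambda/\sqrt{nq}$ and $\Delta=\gamma-\hat\gamma$. By taking the constant in the hypothesis large, we may assume that $n$ is large and that $\delta K$ is smaller than any given constant.

\textbf{Initial estimator.} By \eqref{eq:h}, $(\sqrt h)'(u)\ge\ee^{-2|u|}/8$. With \eqref{eq:curv}, this gives, for $\|\gamma'\|\le L$,
\[
\E\Big[S\Big(\sqrt{qh(\gamma^\top Z)}-\sqrt{qh(\gamma'^\top Z)}\Big)^2\Big]\ge cq\|\gamma'-\gamma\|^2 .
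\]
The Hellinger affinity of two Bernoulli laws with means $a$ and $b$ is at most $1-(\sqrt a-\sqrt b)^2/2$. The likelihood ratio $\Lambda(\gamma')$ of $\gamma'$ to $\gamma$ on the first half of the sample therefore satisfies $\E\Lambda(\gamma')^{1/2}\le\exp(-cnq\|\gamma'-\gamma\|^2)$.

Take an $n^{-3}$-net of the parameter ball, with at most $(3Ln^3)^{d+1}$ points. By Markov's inequality and a union bound, with probability at least $1-1/n$, every net point with $\Lambda(\gamma')\ge\ee^{-1}$ is within $C\delta$ of $\gamma$. The function $\log\Lambda$ is Lipschitz with constant $\sum_i\|Z_i\|$. This constant has mean at most $Cn^{3/2}$, so it is at most $n^3$ with probability at least $1-C/n$. Since $\Lambda(\hat\gamma)\ge1$, the net point closest to $\hat\gamma$ then has $\Lambda\ge\ee^{-1}$. Hence $\|\Delta\|\le C\delta$ with probability at least $1-C/n$. From now on we condition on such a $\hat\gamma$.

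\textbf{Population maps.} Let $A_j$ and $B_j$ be the expectations of $A_j^I$ and $B_j^I$. With $\gamma'=\hat\gamma$, the variable $\Omega$ of Lemma~\ref{lem:basic} bounds every $|h_j|$ and $|f_j|$. By \eqref{eq:h}--\eqref{eq:curv}, the eigenvalues of $\E[Sh_1ZZ^\top]$ lie in $[c,C]$. We can therefore choose $s\in(0,1]$ and $\eta\in(0,1/4]$, depending only on $L$, such that
\begin{equation}\label{eq:contract}
\|A_1\|=\big\|\mathrm{Id}-s\,\E[Sh_1ZZ^\top]\big\|\le1-4\eta .
\end{equation}
By \eqref{eq:mom}, we also have $\|A_0\|\le C\delta$, $\|A_j\|\le a_j$ for $j\ge2$, and $\|B_j\|\le a_j$ for $j\ge0$. A fold $I$ used in a tree with $k$ vertices has at least $n/(4k)$ elements. For unit vectors $v,u_1,\dots,u_j$, it follows that
\begin{equation}\label{eq:var}
\begin{gathered}
\Var(v^\top A_0^I)\le\frac{Ck}{nq},\qquad
\Var(v^\top A_j^I[u_1,\dots,u_j])\le\frac{4k\,a_j^2}{n}\quad(j\ge1),\\
\Var(B_j^I[u_1,\dots,u_j])\le\frac{4kM a_j^2}{n}\quad(j\ge0).
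\end{gathered}
\end{equation}
The first bound uses $\E[S(R/q)^2\mid Z]\le\Omega/q$, and the last uses $W^2\le MW$.

\textbf{A norm that is stable under products.} For a random vector $U$ in $\R^{d+1}$, define
\[
\sd(U)=\sup_{\|v\|=1}\Var(v^\top U)^{1/2},\qquad N(U)=\|\E U\|+\lambda\sd(U).
\]
As $\lambda^2\ge d+1$, we have $\E\|U\|^2\le N(U)^2$. Let $U_1,\dots,U_j$ be independent, and let $A$ be a deterministic $j$-linear map. Then
\[
A[U_1,\dots,U_j]-A[\E U_1,\dots,\E U_j]=\sum_{l=1}^jA[\E U_1,\dots,\E U_{l-1},U_l-\E U_l,U_{l+1},\dots,U_j].
\]
Project the $l$-th term on a unit vector and condition on $U_{l+1},\dots,U_j$. It becomes a linear form in $U_l-\E U_l$, so its $L^2$ norm is at most $\|A\|\prod_{i<l}\|\E U_i\|\cdot\sd(U_l)\cdot\prod_{i>l}N(U_i)$. Multiply by $\lambda$, sum over $l$, and add the bound $\|A\|\prod_l\|\E U_l\|$ on the mean. The sum telescopes, and gives
\[
N(A[U_1,\dots,U_j])\le\|A\|\prod_lN(U_l).
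\]
The same holds for scalar-valued maps. If the fold $I$ is independent of $(U_1,\dots,U_j)$, the law of total variance and \eqref{eq:var} now give, for $j\ge1$,
\begin{align}
N(A_j^I[U_1,\dots,U_j])&\le\big(\|A_j\|+\lambda a_j\sqrt{4k/n}\big)\prod_lN(U_l),\label{eq:prodA}\\
\sd(B_j^I[U_1,\dots,U_j])&\le a_j\big(1/\lambda+\sqrt{4kM/n}\big)\prod_lN(U_l).\label{eq:prodB}
\end{align}

\textbf{Summing over trees.} Let $y_k=C_2\delta\sqrt k$, where $C_2$ is large enough that $\|\Delta\|\le y_1$ and that $N(A_0^I)\le\eta y_k$ for the folds of a tree with $k$ vertices. Since $\delta K$ is small, we have $C_1\sqrt{K+1}\,y_K\le1/2$ and $y_K\le1$. For $y\le y_K$, it follows that
\begin{equation}\label{eq:small}
\sum_{j=2}^Kj\,a_jy^{j-1}\le C_1^2\,y\sum_{j\ge2}j^22^{2-j}\le\eta .
\end{equation}
Set $\alpha_0=\eta y_k$, $\alpha_1=1-3\eta$, and $\alpha_j=2a_j$ for $j\ge2$. As $\lambda\sqrt{k/n}\le\delta\sqrt K$ is small, the factor in front of the product in \eqref{eq:prodA} is at most $\alpha_j$.

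In what follows, trees are finite and each vertex has at most $K$ children. Let $|\tree|$ be the number of vertices of $\tree$. Let $\omega_k(\tree)$ be the product over its vertices of $\alpha_j$, where $j$ is the number of children. We claim that
\begin{equation}\label{eq:maj}
\sum_\tree(1+\eta)^{|\tree|}\omega_k(\tree)\le y_k .
\end{equation}
Indeed, let $x_r$ be this sum restricted to trees with at most $r$ levels, so that $x_0=0$. Decomposing at the root gives $x_{r+1}=(1+\eta)\sum_{j=0}^K\alpha_jx_r^j$. If $x_r\le y_k$, then \eqref{eq:small} yields
\[
x_{r+1}\le(1+\eta)\big(\eta+(1-3\eta)+\eta\big)y_k\le y_k,
\]
and \eqref{eq:maj} follows by induction.

\textbf{Variance.} Consider a tree with $k\ge2$ vertices whose root carries the subtrees $\tree_1,\dots,\tree_j$. Disjoint subtrees use disjoint folds. By induction from the leaves and \eqref{eq:prodA}, the value of $\tree_l$ has norm $N$ at most $\omega_k(\tree_l)$. Since $\sum_l|\tree_l|=k-1$, inequalities \eqref{eq:prodB}, \eqref{eq:maj} and \eqref{eq:small} give
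\begin{align*}
\sum_{|\tree|=k}\sd(\hat F(\tree))
&\le\big(1/\lambda+\sqrt{4kM/n}\big)(1+\eta)^{-(k-1)}\sum_{j=1}^Ka_jy_k^j\\
&\le C\sqrt k\,(1+\eta)^{-k}\Big(\frac1{\sqrt{nq}}+\sqrt{\frac Mn}\Big).
\end{align*}
The last line uses $y_k/\lambda=C_2\sqrt{k/(nq)}$ and $y_k\le1$. For $k=1$, the same bound follows from \eqref{eq:var}. Standard deviations are subadditive, so summing over $k$ gives $\Var(\hat\chi)\le C(1/q+M)/n$.

\textbf{Bias.} Define
\[
\Phi(u)=\sum_{j=0}^KA_j[u,\dots,u],\qquad \Psi(u)=\sum_{j=0}^KB_j[u,\dots,u].
\]
On the ball of radius $y_1$, \eqref{eq:contract} and \eqref{eq:small} show that $\Phi$ is $(1-3\eta)$-Lipschitz and that $\Psi$ is $C$-Lipschitz. Model \eqref{eq:general} implies $\E[SZ(R/q-h(\gamma^\top Z))]=0$. Expand $h(\gamma^\top Z)$ and $f(\gamma^\top Z)$ to order $K$ around $\hat\gamma^\top Z$. Both remainders are at most $\Omega|\Delta^\top Z|^{K+1}$, so by \eqref{eq:mom},
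\begin{equation}\label{eq:taylor}
\max\big(\|\Phi(\Delta)-\Delta\|,\ |\Psi(\Delta)-\chi|\big)\le a_{K+1}y_1^{K+1}\le2^{-K}\le1/n .
\end{equation}

Let $u(\tree)$ be the value of $\tree$ when every vertex applies the population map $A_j$. Let $F(\tree)$ be its value when the root applies $B_j$ instead. We have $\|u(\tree)\|\le\omega_1(\tree)$. By \eqref{eq:maj}, the series $\Delta^\star=\sum_\tree u(\tree)$ converges absolutely, and $\|\Delta^\star\|\le y_1$. Decomposing at the root gives
\[
\Delta^\star=\Phi(\Delta^\star),\qquad \sum_\tree F(\tree)=\Psi(\Delta^\star).
\]
The Lipschitz bounds and \eqref{eq:taylor} yield $\|\Delta-\Delta^\star\|\le1/(3\eta n)$, and then $|\sum_\tree F(\tree)-\chi|\le C/n$. By \eqref{eq:maj} again,
\[
\sum_{|\tree|>K}|F(\tree)|\le(1+\eta)^{-K}\sum_{j=1}^Ka_jy_1^j\le C/n .
\]
Finally, $\E\hat F(\tree)=F(\tree)$ for $|\tree|\le K$, by multilinearity and independence of the folds. Hence $|\E\hat\chi-\chi|\le C/n$, which completes the proof.
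\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:sg} and \ref{prop:ipw}]
For RR-SG, Lemma~\ref{lem:series} applies with $q=p$ and $M=1$, by overlap and \eqref{eq:h}. The target is $\chi_t=\E h(\gamma_t^\top Z)=\psi_t/p$.

For RR-SIPW, it applies with $q=1$ and $M=1/p$, because $\E[W\mid Z]\le\mu_t(X)/p$. As $f(\gamma^\top Z)=1/\Pp[T=t\mid X]$, the target is again $\psi_t/p$.

In both cases $(1/q+M)/n\le2/m$. By \eqref{eq:ratio}, the exceptional event of Lemma~\ref{lem:series} adds at most $C/n$ to the mean squared error.
\end{proof}

\subsection{Proofs of Section~\ref{sec:low}}

Below, $G$ is a standard Gaussian variable and $\ell(z)=\ee^{z-1/2}$, so that $\E[\ell(G)g(G)]=\E g(G+1)$. Orthogonality of functions on $\R$ refers to the law of $G$.

\subsubsection{Two families of studies}

\begin{lemma}[\textbf{Moment matching among cases and non-cases}]\label{lem:phi}
Let $k\ge2$ and $b_k=\ee^{-2}(5k)^{-2k}$. There is a function $\varphi:\R\to[-1,1]$ such that both $\varphi$ and $\ell\,(\varphi-b_k)$ are orthogonal to all polynomials of degree less than $k$.
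\end{lemma}

\begin{proof}
Let $v(u)=\sin(u/k)/\sin(1/k)$ and
\[
J(u)=\sum_{j=k}^{2k-1}\binom{2k-1}{j}v(u)^j(1-v(u))^{2k-1-j}.
\]
Then $J$ vanishes to order $k$ at $0$. By the binomial formula, $1-J$ vanishes to order $k$ at $1$. We can write $J(u)=\sum_\xi J_\xi\ee^{\mathrm i\xi u}$, a finite sum over real frequencies $|\xi|\le2$. Since $1/\sin(1/k)\le2k$, we have $\sum_\xi|J_\xi|\le(1+4k)^{2k-1}\le(5k)^{2k}$. The function
\[
\varphi(z)=b_k\sum_\xi J_\xi\,\ee^{\xi^2/2}\ee^{\mathrm i\xi z}
\]
is thus real and bounded by one, and satisfies $\E\varphi(G+u)=b_kJ(u)$. For the monic Hermite polynomial $\mathrm{He}_j$, Gaussian integration by parts gives $\E[\varphi(G+u)\mathrm{He}_j(G)]=b_kJ^{(j)}(u)$. Taking $u=0$ proves the claim on $\varphi$. Taking $u=1$ shows that $\varphi(\cdot+1)-b_k$ is orthogonal to polynomials of degree less than $k$, which is the claim on $\ell\,(\varphi-b_k)$.
\end{proof}

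Let $Q$ be the law under which $X\sim\mathcal N(0,I_d)$, $T\sim\mathrm{Bernoulli}(1/2)$ and $Y\sim\mathrm{Bernoulli}(p)$ are independent. Fix $\varepsilon\in(0,1/4]$. For a unit vector $\theta$ and $a\in\{0,1\}$, let $P_{a,\theta}$ have density $g_a(\theta^\top x,t,y)$ with respect to $Q$, where
\[
g_0(z,t,y)=\ell(z)^y,\qquad
g_1(z,t,y)=\ell(z)^y\left(\frac{1+\varepsilon\varphi(z)}{(1+\varepsilon b_k)^y}\right)^t .
\]
By Lemma~\ref{lem:phi}, $\E g_a(G,t,y)=1$ for each $(t,y)$, so these are probability laws. The difference $g_1-g_0$ vanishes for $t=0$. It equals $\varepsilon\varphi$ for $(t,y)=(1,0)$, and $\varepsilon\ell\,(\varphi-b_k)/(1+\varepsilon b_k)$ for $(t,y)=(1,1)$. Consequently,
\begin{equation}\label{eq:match}
(g_1-g_0)(\cdot,t,y)\text{ is orthogonal to polynomials of degree less than }k\text{ and has $L^2$ norm at most }1 .
\end{equation}
We complete each law by taking $T,Y^{(0)},Y^{(1)}$ conditionally independent given $X$.

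\begin{lemma}[\textbf{Membership and separation}]\label{lem:sep}
The laws $P_{a,\theta}$ belong to $\mathcal P$ and have the same slopes in both arms. The Risk Ratio equals $1$ under $P_{0,\theta}$. Under $P_{1,\theta}$ it equals a number $\tau_1$ that does not depend on $\theta$, and $1-\tau_1\ge c\,\varepsilon b_k$.
\end{lemma}

\begin{proof}
We treat $P_{1,\theta}$, since $P_{0,\theta}$ corresponds to $\varepsilon=0$. The log-odds of $Y$ given $X=x$ and $T=t$ are
\[
\log p-\log(1-p)-\tfrac12-t\log(1+\varepsilon b_k)+\theta^\top x,
\]
so Assumption~\ref{a:out} holds with $\|\gamma_t\|\le2$. With $\ell$ and $\varphi$ evaluated at $\theta^\top x$, the odds of treatment are
\[
(1+\varepsilon\varphi)\,\frac{1-p+p\ell/(1+\varepsilon b_k)}{1-p+p\ell}\in\Big[\frac35,\frac54\Big],
\]
which gives overlap. The density of $X$ with respect to $\mathcal N(0,I_d)$ lies between $7/16$ and $\frac98(1-p+p\ell)$. Hence $\E(u^\top Z)^2\ge\frac7{16}\|u\|^2$ and
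\[
\E\exp(u^\top Z)\le\tfrac98\exp\big(\sqrt2\|u\|+\|u\|^2/2\big)\le2\exp(3\|u\|^2/2),
\]
which gives Assumption~\ref{a:cov}.

Rotation invariance shows that $\tau_1$ does not depend on $\theta$. The formula for the log-odds gives $\mu_0-\mu_1=\varepsilon b_k\,\mu_1(1-\mu_0)$. On the event $\{|\theta^\top X|\le1\}$, whose probability is at least $c$, we have $\mu_1(1-\mu_0)\ge cp$. As $\psi_0\le Cp$, we obtain $1-\tau_1\ge c\,\varepsilon b_k$.
\end{proof}

\subsubsection{Information on the hidden direction}

For unit vectors $\theta,\theta'$ with $\rho=\theta^\top\theta'$, and a square integrable function $g$, Mehler's formula reads
\begin{equation}\label{eq:mehler}
\mathcal K_g(\rho):=\E_Q\big[g(\theta^\top X,T,Y)\,g(\theta'^\top X,T,Y)\big]=\sum_{j\ge0}\rho^j\,\E_Q\big[\hat g_j(T,Y)^2\big].
\end{equation}
Here $\hat g_j(t,y)$ is the $j$-th coefficient of $g(\cdot,t,y)$ in the orthonormal Hermite basis.

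\begin{lemma}[\textbf{Posterior overlap and total variation}]\label{lem:tv}
Let $g_0,g_1$ be any two densities of the form $g_a(\theta^\top x,t,y)$ with respect to $Q$ that satisfy \eqref{eq:match} and
\begin{equation}\label{eq:kernel}
\mathcal K_{g_a}(\rho)\le1+5p+\frac{d\rho^2}{16n},\qquad a\in\{0,1\}.
\end{equation}
Let $\theta$ follow the uniform law $\pi$ on the unit sphere.
\begin{enumerate}[label=(\roman*)]
\item Given $\theta$, draw at most $n$ independent observations, each from a prescribed one of the two densities. Let $\rho$ be the inner product of two independent draws from the posterior law of $\theta$. Then, for all $r\ge2$,
\[
\E|\rho|^r\le\big(48(m+r)/d\big)^{r/2}.
\]
\item Let $\bar P_a$ be the law of $n$ observations from $g_a$, averaged over $\theta$. Then
\[
\TV(\bar P_0,\bar P_1)\le\frac n2\big(96km/d\big)^{k/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Overlap.} Let $\Lambda_\theta$ be the likelihood of the observations with respect to the product of copies of $Q$, and let $\bar\Lambda=\int\Lambda_\theta\,d\pi$. We apply Cauchy--Schwarz to the inner integral, using $\iint\Lambda_\theta\Lambda_{\theta'}\,d\pi\,d\pi=\bar\Lambda^2$, and then Jensen's inequality:
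\[
\E\,\ee^{d\rho^2/16}
=\E_Q\Big[\frac1{\bar\Lambda}\iint\ee^{d\rho^2/16}\Lambda_\theta\Lambda_{\theta'}\,d\pi\,d\pi\Big]
\le\Big(\iint\ee^{d\rho^2/8}\,\E_Q[\Lambda_\theta\Lambda_{\theta'}]\,d\pi\,d\pi\Big)^{1/2}.
\]
By \eqref{eq:kernel}, $\E_Q[\Lambda_\theta\Lambda_{\theta'}]\le\exp(5m+d\rho^2/16)$. Under $\pi\otimes\pi$, the even moments of $\sqrt d\rho$ are at most those of $G$, so $\iint\ee^{d\rho^2/4}d\pi\,d\pi\le\sqrt2$. As $m\ge1$, we obtain $\E\,\ee^{d\rho^2/16}\le\ee^{3m}$. By Markov's inequality, $(d\rho^2/16-3m)_+$ is stochastically dominated by a standard exponential variable. Hence $\|d\rho^2/16\|_{r/2}\le3m+r/2$, which proves (i).

\textbf{Total variation.} We pass from $\bar P_0$ to $\bar P_1$ by switching the observations from $g_0$ to $g_1$ one at a time. Under two consecutive laws, the other $n-1$ observations have the same distribution and induce the same posterior $\Pi$ for $\theta$. The total variation between these two laws is therefore
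\[
\frac12\,\E\,\Big\|\int(g_1-g_0)(\theta^\top X,T,Y)\,\Pi(d\theta)\Big\|_{L^1(Q)}
\le\frac12\big(\E\,\mathcal K_{g_1-g_0}(\rho)\big)^{1/2}
\le\frac12\big(\E|\rho|^k\big)^{1/2}.
\]
The first inequality bounds the $L^1$ norm by the $L^2$ norm and uses Jensen's inequality. The second follows from \eqref{eq:match} and \eqref{eq:mehler}. We conclude by applying (i) with $r=k$, using $m+k\le2km$, and summing the $n$ steps.
\end{proof}

\subsubsection{Arbitrary estimators}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
We use Le Cam's argument. Suppose that the target equals $\tau$ on all components of one mixture and $\tau'$ on all components of another, and that the two mixtures are within $1/2$ in total variation. Then every estimator errs by at least $|\tau-\tau'|/2$ with probability at least $1/4$ under some component.

\textbf{First bound.} Let $X\sim\mathcal N(0,I_d)$, $e=1/2$ and $\mu_0=p$. Compare $\mu_1=p(1-m^{-1/2}/2)$ with $\mu_1=p$. Both laws are in $\mathcal P$, with zero slopes. The Kullback--Leibler divergence between the samples is at most
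\[
\frac n2\cdot\frac{p^2/(4m)}{p(1-p)}\le\frac14 .
\]
By Pinsker's inequality, the total variation is at most $1/2$. The Risk Ratios differ by $m^{-1/2}/2$.

\textbf{Second bound.} Take $\varepsilon=\frac14\sqrt{d/n}$ in the construction above. We check \eqref{eq:kernel} using \eqref{eq:mehler}. The term $j=0$ equals one. Among the terms $j\ge1$, the cells with $y=1$ contribute at most $p(5/4)^2\,\E\ell(G)^2\le5p$. The cells with $y=0$ contribute at most $\varepsilon^2\rho^2$, because $k\ge2$. Lemma~\ref{lem:tv}(ii) and the condition $d\ge96\,k\,m\,n^{4/k}$ now give $\TV(\bar P_0,\bar P_1)\le1/2$. By Lemma~\ref{lem:sep}, the Risk Ratios differ by at least $c\,b_k\sqrt{d/n}$.
\end{proof}

\subsubsection{Low-order estimators}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Use the same construction with $\varepsilon=1/4$ and $k=\lceil8/\kappa\rceil$, and let $\bar P_0,\bar P_1$ be the two mixtures. Now $1-\tau_1\ge c\,b_k$, a constant that depends only on $\kappa$ and $L$.

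\textbf{The cases do not separate the hypotheses.} Let $\tilde g_1$ equal $g_1$ for $y=1$, and $1$ for $y=0$. The joint law of $(\theta,\mathcal C)$ is the same under $\tilde g_1$ and under $g_1$. Under $\tilde g_1$, the covariates of the non-cases carry no further information on $\theta$. The pair $(g_0,\tilde g_1)$ satisfies \eqref{eq:match} and \eqref{eq:kernel}. By Lemma~\ref{lem:tv}(ii), the laws of $\mathcal C$ under $\bar P_0$ and $\bar P_1$ are within $\frac n2(96kn^{-\kappa})^{k/4}=o(1)$ in total variation. Moreover, Lemma~\ref{lem:tv}(i) applies to the posterior $\Pi$ of $\theta$ given $\mathcal C$ under $\bar P_1$.

\textbf{Low-order part of the likelihood.} Given $\mathcal C$, the covariates of the non-cases are independent standard Gaussian vectors under $\bar P_0$. Let $\langle\cdot,\cdot\rangle_{\mathcal C}$ and $\|\cdot\|_{\mathcal C}$ be the inner product and norm of $L^2$ for this conditional law. Under $\bar P_1$, their conditional density with respect to it is
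\[
\Lambda=\sum_{I\subseteq\mathcal I}\Lambda_I,\qquad \Lambda_I=\int\prod_{i\in I}\varepsilon\varphi(\theta^\top X_i)\,\Pi(d\theta),
\]
where $\mathcal I$ is the set of treated non-cases. Since $\varphi$ is centered, the $\Lambda_I$ are orthogonal. Let $\Lambda_{\le D}=\sum_{|I|\le D}\Lambda_I$. By Mehler's formula and Lemma~\ref{lem:tv}(i), the nonnegative variable $\|\Lambda_{\le D}\|_{\mathcal C}^2-1$ has $\bar P_1$-expectation at most
\[
\sum_{j=1}^Dn^j\,\E|\rho|^{kj}\le\sum_{j=1}^D\Big(n\,(96kn^{-\kappa})^{k/2}\Big)^j=o(1).
\]

\textbf{Conclusion.} Let $r=\sup_{\mathcal P}\|\hat\tau-\trr\|_2$, which we may assume finite, and let $\Gamma=\hat\tau-1$. By Markov's inequality, $\|\Gamma\|_{\mathcal C}\le2r$ with $\bar P_0$-probability at least $3/4$. By the two previous steps, for large $n$, the event
\[
\big\{\|\Gamma\|_{\mathcal C}\le2r,\ \|\Lambda_{\le D}\|_{\mathcal C}\le2\big\}
\]
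has $\bar P_1$-probability at least $1/2$.

On this event, $\langle\Gamma,\Lambda_I\rangle_{\mathcal C}=0$ whenever $|I|>D$. To see this, for $I'\subseteq I$, let $\Gamma_{I'}$ be $\Gamma$ with the covariates indexed by $I'$ replaced by independent Gaussian copies. Each term of $\Gamma$ ignores some index of $I$, so $\sum_{I'\subseteq I}(-1)^{|I'|}\Gamma_{I'}=0$. Each $\Gamma_{I'}$ with $I'\ne\emptyset$ is orthogonal to $\Lambda_I$, because $\varphi$ is centered. The same is thus true of $\Gamma$.

It follows that $|\E_{\bar P_1}[\Gamma\mid\mathcal C]|=|\langle\Gamma,\Lambda_{\le D}\rangle_{\mathcal C}|\le4r$ on this event. By Jensen's inequality,
\[
r^2\ge\E_{\bar P_1}(\hat\tau-\tau_1)^2\ge\tfrac12(1-\tau_1-4r)_+^2 .
\]
Hence $r\ge(1-\tau_1)/6\ge c\,b_k$.
\end{proof}

\end{document}
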